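# An Elementary Proof of the Ahuja–Orlin Theorems on Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let **P** be the problem of minimizing a linear function over a set **S**, let $x^0\in\mathbf S$, and let $c$ be a cost vector. The inverse problem asks for a cost vector nearest to $c$ under which $x^0$ is optimal. Ahuja and Orlin proved that, for rational data of bounded size, a polynomial algorithm for **P** yields polynomial algorithms for the $L_1$ and $L_\infty$ inverse problems. Their proof invokes the equivalence of separation and optimization. We give a short direct proof that does not use this equivalence, ellipsoids, lattice reduction, or a linear programming subroutine. It allows positive rational weights, and applies whenever the convex hull of **S** is a polytope with rational vertices of known bounded size. It extends to unbounded rational polyhedra if the algorithm for **P** returns points and rays from a description of bounded size. We also derive their duality theorems for inverse linear programming by one argument covering both norms.

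## 1. INTRODUCTION

An optimization model turns costs into decisions. Sometimes the decision is what we observe, and the costs are known only approximately. A seismologist, for instance, may wish to correct estimated travel times so that an observed path becomes a shortest path. Passing from costs to decisions is the *forward* problem, and passing back is the *inverse* problem.

Formally, let $\mathbf S\subseteq\mathbb R^n$, and write $\mathbf P(d)$ for the problem $\min\{dx:x\in\mathbf S\}$. Fix $x^0\in\mathbf S$ and a cost vector $c$. A vector $d$ is *inverse feasible* if $x^0$ is optimal for $\mathbf P(d)$. We seek an inverse feasible vector at minimum distance from $c$.

Ahuja and Orlin [1998] proved two kinds of results for the $L_1$ and $L_\infty$ distances. For linear programs, they identified the dual of the inverse problem. For general problems, they showed that polynomial solvability passes from **P** to its inverse, assuming that $c$ and the points of **S** are rational and of bounded size. This second result, their Theorem 6, is our main subject.

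Their proof is brief because its difficulty lies in the theorem it quotes, that separation implies optimization (Grötschel, Lovász, and Schrijver [1988]). The standard proof of that theorem requires the ellipsoid method and an analysis of its numerical errors. It also uses lattice basis reduction to handle polyhedra with empty interior. The set of inverse feasible vectors has empty interior whenever $x^0$ is not a vertex of the polytope $\operatorname{conv}(\mathbf S)$. Figure 1 lists the other work closest to ours. Heuberger [2004] and Chan, Mahmood, and Zhu [2021] survey the field.

| Subject | References |
|---|---|
| Inverse linear programming | Zhang and Liu [1996] |
| Ellipsoid methods for implicitly given combinatorial polytopes | Grötschel, Lovász, and Schrijver [1981], Karp and Papadimitriou [1982] |
| Exact oracle linear programming without lattice reduction, using approximate Farkas certificates and recursion | Dadush, Végh, and Zambelli [2026] |
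| Simplices in place of ellipsoids | Yamnitsky and Levin [1982], Bartels [1995] |
| Constraint generation for inverse problems | Wang [2009], Bulut and Ralphs [2021] |
| Subgradient methods for inverse problems | Bärmann et al. [2018], Kitaoka [2026] |

**Figure 1.** Related work. The last two rows do not give polynomial bounds for the general exact problem.

The paper contributes the following.

1. We show that, for a rational polytope, one solution of $\mathbf P(d)$ gives an explicit vector $g$ with $g(d-d^*)\ge\|d-d^*\|_\infty$, where $d^*$ is a fixed optimal inverse solution. This holds for *every* $d$, inverse feasible or not. The dimension of the inverse feasible set therefore plays no role.

2. We give a complete analysis, including bit sizes, of a search that locates $d^*$ from these vectors. Each step rescales the edges at one vertex of a simplex by ratios of small integers. The vertices are computed exactly, so no numerical errors need tracking.

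3. One such search, followed by continued fraction rounding, proves Theorem 6 of Ahuja and Orlin. The proof also covers positive weights and, under an assumption on the output of the forward algorithm, unbounded feasible sets.

4. We derive their linear programming theorems from one application of duality, without splitting variables or distinguishing cases.

Several ideas are borrowed. The search is a version of the method of Yamnitsky and Levin. Bartels showed that this method can need exponential space, and that rounding makes it polynomial for both central and shallow cuts. We thus claim no new complexity result for the search. Breaking ties by powers of a large integer and finishing with continued fractions appear in Grötschel, Lovász, and Schrijver [1981]. The inequality in item 1 combines an exact penalty (Zangwill [1967]) with a sharp minimum (see Burke and Ferris [1993]), and it uses the subgradient of the optimality gap as in Bärmann et al. [2018]. Item 4 is a polyhedral case of minimum norm duality (Luenberger [1969]).

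Our contribution is to arrange these ideas into a proof short enough to give in full. Apart from elementary linear algebra and the basic structure of polyhedra, the proof of the main theorem quotes only the continued fraction algorithm. We do not improve the known running times.

## 2. Formulating the Inverse Problem

Given weights $w_j\ge0$, let $N(a)$ denote either $\sum_j w_j|a_j|$ or $\max_j w_j|a_j|$. The inverse problem is

$$\text{Minimize } N(d-c),\quad\text{subject to } d(x-x^0)\ge0\ \text{ for all }x\in\mathbf S. \tag{2.1}$$

In the $L_1$ case, let $Y$ consist of the vectors $(\pm w_1,\dots,\pm w_n)$. In the $L_\infty$ case, let $Y$ consist of $\pm w_j$ times the $j$th unit vector, for $j=1,\dots,n$. Put $W=\operatorname{conv}(Y)$. In both cases,

$$N(a)=\max_{y\in Y}ay=\max_{y\in W}ay, \tag{2.2}$$

and a maximizing $y\in Y$ can be found by inspecting $a$.

For the $L_1$ distance, $W$ is the box $|y_j|\le w_j$. For the $L_\infty$ distance, $W$ is given by $\sum_{j:w_j>0}|y_j|/w_j\le1$, with $y_j=0$ whenever $w_j=0$.

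## 3. Solving the Inverse Linear Programming Problem under Both Norms

The later sections do not depend on this one. Suppose that $\mathbf S=\{x:Ax\ge b\}$, and let $A_Bx\ge b_B$ be the constraints that are binding at $x^0$. The linear program

$$\text{Minimize } cy,\quad\text{subject to } A_By\ge0,\ \ y\in W, \tag{3.1}$$

has a nonempty compact feasible region, and hence an optimal solution $y^*$. Linear programming duality and (2.2) give

$$cy^*=\max_{\pi\ge0}\,\min_{y\in W}\,(c-\pi A_B)y=-\min_{\pi\ge0}N(\pi A_B-c). \tag{3.2}$$

The optimizers $\pi^*$ in (3.2) are the optimal dual variables of the constraints $A_By\ge0$.

Every vector $\pi A_B$ with $\pi\ge0$ is inverse feasible, since $A_B(x-x^0)\ge0$ on **S**. Now let $d$ be any inverse feasible vector. The point $x^0+\theta y^*$ lies in **S** for small $\theta>0$, so $dy^*\ge0$. Consequently,

$$N(d-c)\ \ge\ (d-c)y^*\ \ge\ -cy^*\ =\ N(\pi^*A_B-c).$$

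This proves the following result.

**Theorem 1.** *Let* **P** *be a linear program and let the weights be nonnegative. The inverse problem is solved by the dual of (3.1), namely $\min\{N(\pi A_B-c):\pi\ge0\}$. Its optimal value is $-cy^*$, and every optimal $\pi^*$ gives an optimal cost vector $d^*=\pi^*A_B$.*

Substituting $y=x-x^0$ turns (3.1), up to a constant in the objective, into $\min\{cx:A_Bx\ge b_B,\ x-x^0\in W\}$. Constraints of type "$\le$" or "$=$" can be written as one or two constraints of type "$\ge$", which makes their multipliers nonpositive or free. We thus obtain Theorems 1 and 2 of Ahuja and Orlin [1998], their two theorems numbered 4, and the weighted versions. Their formulas (4.4) and (6.5) both reduce to $d^*=\pi^*A_B$.

## 4. Formulating the General Problem as a Search for One Point

From now on the weights are positive, and we assume the following.

**Regularity condition.** *There is a finite set $X$ with $\operatorname{conv}(\mathbf S)=\operatorname{conv}(X)$. We are given an integer $\varphi\ge1$ such that the entries of $c$, $w$, $x^0$, and the points of $X$ are fractions whose numerators and denominators are at most $2^\varphi$ in absolute value.*

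The set $X$ is not given to the algorithm. Ahuja and Orlin bound the data of their formulation (7.3), which has a constraint for each point of **S**. Their setting is therefore the case $X=\mathbf S$ with unit weights.

Let $Q$ be the polyhedron of points $z=(s,t,d)\in\mathbb R^{n+2}$ satisfying

$$s\ge d(x^0-x)\quad\text{for all }x\in X, \tag{4.1a}$$

$$t\ge (d-c)y\quad\text{for all }y\in Y. \tag{4.1b}$$

By convexity, (4.1a) holds for all $x\in X$ exactly when it holds for all $x\in\mathbf S$. Taking $x=x^0$ shows that $s\ge0$ on $Q$. Moreover, $(0,t,d)\in Q$ exactly when $d$ is inverse feasible and $t\ge N(d-c)$.

The points of $Q$ with $s=0$ and $t\le N(c)$ form a compact set containing $(0,N(c),0)$. Hence $Q$ has a lexicographically smallest point $z^*=(s^*,t^*,d^*)$. It has $s^*=0$, and $d^*$ solves (2.1). It is a vertex of $Q$, because for any $\rho\ne0$ one of $z^*\pm\rho$ is lexicographically smaller than $z^*$.

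Clearing denominators in each row of (4.1) gives integer data of absolute value at most $2^{5n\varphi}$. The integer

$$K=\big((n+2)\,2^{5n\varphi}\big)^{n+2}$$

therefore exceeds the absolute value of every subdeterminant of order at most $n+2$ of this system, right-hand side included. Note that $\log K=O(n^2\varphi)$. By Cramer's rule, the entries of $d^*$ have a common denominator smaller than $K$, and $\|d^*\|_\infty\le K-1$.

The cone of feasible directions at the vertex $z^*$ is generated by its extreme rays, each of which is determined by $n+1$ independent rows of (4.1). By Cramer's rule again, each ray has an integer generator $\rho$ with $\|\rho\|_\infty\le K-1$. The first nonzero entry of $\rho$ is positive, by the choice of $z^*$.

Let $\kappa=(K^{n+2},K^{n+1},\dots,K)$. If the first nonzero entry of $\rho$ is in the position where $\kappa$ has $K^p$, then

$$\kappa\rho\ \ge\ K^p-(K-1)\sum_{i=1}^{p-1}K^i\ =\ K\ \ge\ \|\rho\|_\infty .$$

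For $z\in Q$, the vector $z-z^*$ is a nonnegative combination of these generators. The triangle inequality gives

$$\kappa(z-z^*)\ge\|z-z^*\|_\infty\quad\text{for all }z\in Q. \tag{4.2}$$

Now take any $d\in\mathbb R^n$. Let $x$ solve $\mathbf P(d)$, let $y\in Y$ maximize $(d-c)y$, and define

$$g=K^{n+2}(x^0-x)+K^{n+1}y+(K^n,\dots,K). \tag{4.3}$$

The entries of $x^0-x$ and $y$ have absolute value at most $K-1$, so $\|g\|_\infty\le K^{n+3}$.

Put $s=d(x^0-x)$ and $t=(d-c)y$. The choice of $x$ and $y$ ensures that $z=(s,t,d)\in Q$. Since $z^*$ satisfies (4.1) for this $x$ and this $y$,

$$s-s^*\le(d-d^*)(x^0-x)\quad\text{and}\quad t-t^*\le(d-d^*)y.$$

Therefore $g(d-d^*)\ge\kappa(z-z^*)$. Together with (4.2), this establishes the following property.

**Property 1.** *Under the regularity condition, (2.1) has an optimal solution $d^*$ with $\|d^*\|_\infty\le K-1$ whose entries have a common denominator smaller than $K$. For every $d\in\mathbb R^n$, the vector (4.3) satisfies $\|g\|_\infty\le K^{n+3}$ and*

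$$g(d-d^*)\ge\|d-d^*\|_\infty. \tag{4.4}$$

## 5. Solving the Search Problem

By (4.4), we can approximate $d^*$ by making $g(d-d^*)$ small. This section does so in the following setting.

**Search Problem:** *We are given an integer $L\ge2$. An unknown point $d^*\in\mathbb R^n$ satisfies $\|d^*\|_\infty\le L-1$. A query at a rational point $d$ returns a rational vector $g$ with $\|g\|_\infty\le L$ and $g(d-d^*)\ge0$. Find a point $d$ whose answer satisfies $g(d-d^*)<1/L$.*

Start with the simplex

$$T=\Big\{e\in\mathbb R^n: e_j\ge-L\text{ for all }j,\ \ \sum_j e_j\le nL\Big\}.$$

It contains $[-L,L]^n$ and has volume at most $(2nL)^n$. Its vertices have integer entries of absolute value at most $2nL$. Put $M=40n^3$, and repeat these two steps.

**Step 1.** Query the centroid $d$ of $T$, obtaining $g$. Number the vertices $v^0,\dots,v^n$ so that $gv^0$ is smallest, and put $h=g(d-v^0)$. If $h<1/L$, return $d$.

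**Step 2.** For $i=1,\dots,n$, compute

$$p_i=\left\lfloor\frac{3n\,g(v^i-v^0)}{h}\right\rfloor,\qquad q_i=\frac{M+p_i}{M+3n+1}, \tag{5.1}$$

and replace $v^i$ by $v^0+(v^i-v^0)/q_i$.

The $n$ numbers $g(v^i-v^0)$ are nonnegative, and they sum to $(n+1)h$ because $d$ is the centroid. Hence

$$0\le p_i\le3n(n+1)\le M\quad\text{and}\quad\sum_{i=1}^n p_i\ge3n^2+2n. \tag{5.2}$$

### Correctness

Let $C$ be the cube of points $e$ with $\|e-d^*\|_\infty\le\varepsilon$, where $\varepsilon=1/(3n^2L^2)$. Initially $C\subseteq T$. We show that Step 2 preserves this inclusion.

In Step 2 we have $h\ge1/L$, so every $e\in C$ satisfies

$$g(e-d)\le g(e-d^*)\le nL\varepsilon\le h/(3n).$$

Write $e=v^0+\sum_i\lambda_i(v^i-v^0)$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Then

$$\sum_i\lambda_ip_i\le\frac{3n\,g(e-v^0)}{h}\le3n+1,$$

and so $\sum_i\lambda_iq_i\le1$. The nonnegative numbers $\lambda_iq_i$ are the coefficients of $e-v^0$ along the new edges. Thus $e$ lies in the new simplex.

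In particular, $d^*\in T$ when the procedure stops. Then $gd^*\ge gv^0$, and $g(d-d^*)\le h<1/L$, as required.

### Number of Iterations

Step 2 divides the volume of $T$ by $\prod_iq_i$. Put $m=n(3n+1)$, so that $\sum_ip_i\ge m+n$ by (5.2). For nonnegative numbers we have $\prod_i(1+a_i)\ge1+\sum_ia_i$ and $(1+a)^{-n}\ge1-na$. Therefore

$$\prod_iq_i\ \ge\ \Big(1+\frac{m+n}{M}\Big)\Big(1-\frac mM\Big)\ =\ 1+\frac nM-\frac{m(m+n)}{M^2}\ \ge\ 1+\frac1{80n^2},$$

where the last step uses $m(m+n)\le20n^4$.

The volume thus falls by at least half every $80n^2$ iterations. It starts at no more than $(2nL)^n$ and never drops below $\operatorname{vol}(C)=(2\varepsilon)^n$. The procedure therefore stops after $O(n^3\log(nL))$ iterations.

### Size of the Numbers

Step 2 multiplies a common denominator of the vertices by $\prod_i(M+p_i)\le(2M)^n$. The new vertex is $(1-1/q_i)v^0+v^i/q_i$ with $0<1/q_i\le2$, so the largest absolute value of a coordinate at most triples. After $k$ iterations, each coordinate has $O(\log L+(k+1)n\log(2n))$ bits. This bound does not depend on the size of the answers $g$.

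The three observations above give the following property.

**Property 2.** *The search problem can be solved with $O(n^3\log(nL))$ queries, each at a point of size polynomial in $n$ and $\log L$. The remaining work is polynomial in $n$, $\log L$, and the size of the answers.*

## 6. Solving the General Inverse Optimization Problem

To finish, we need a classical consequence of Euclid's algorithm (see Schrijver [1986], Chapter 6).

**Continued fraction rounding.** *Given a rational $\alpha$ and a positive integer $K$, at most one rational number with denominator at most $K$ lies at distance less than $1/(2K^2)$ from $\alpha$. If it exists, it can be found in time polynomial in $\log K$ and the size of $\alpha$.*

Run the search with $L=K^{n+3}$, answering each query by (4.3). Each answer takes one solution of the forward problem, and Property 1 shows that the answers are admissible. The search returns a point $d$ with

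$$\|d-d^*\|_\infty\le g(d-d^*)<1/L\le1/(2K^2).$$

Rounding each entry of $d$ now gives $d^*$ exactly. By Property 2, the number of queries is $O(n^4\log K)=O(n^6\varphi)$. This completes the proof of the main theorem.

**Theorem 2.** *Assume the regularity condition, and suppose that an optimal solution of $\mathbf P(d)$ can be found in polynomial time for every rational $d$. Then the $L_1$ and $L_\infty$ inverse problems, with positive weights, can be solved exactly in time polynomial in $n$, $\varphi$, and the size of the instance of* **P***. The algorithm solves $O(n^6\varphi)$ forward problems.*

With unit weights and $X=\mathbf S$, this is Theorem 6 of Ahuja and Orlin [1998].

### Unbounded Feasible Sets

The proof of Ahuja and Orlin, like the one above, assumes that every forward problem has an optimal solution. We can remove this assumption with the familiar device of fixing a tight inequality and restarting in a lower dimension (see Dadush, Végh, and Zambelli [2026]).

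Modify the regularity condition to read $\operatorname{conv}(\mathbf S)=\operatorname{conv}(X)+\operatorname{cone}(R)$, where $R$ is a finite set of integer vectors with entries at most $2^\varphi$ in absolute value. Suppose that the forward algorithm returns either an optimal solution in $\operatorname{conv}(X)$ or a ray $r\in R$ with $dr<0$.

Add the constraints $dr\ge0$, for $r\in R$, to (4.1). Together with (4.1a), they imply $s\ge d(x^0-x)$ for all $x\in\mathbf S$. The argument of Section 4 then gives $d^*$ with the same bounds, and it proves (4.4) whenever the algorithm returns an optimal solution. When the algorithm returns a ray $r$, answer the query with $g=-r$. This is admissible, since $g(d-d^*)=d^*r-dr>0$.

Run the search with $L=nK^{n+4}$. It can end in two ways.

**Case 1.** *The last answer came from an optimal solution.* Then (4.4) applies, and rounding gives $d^*$.

**Case 2.** *The last answer came from a ray $r$.* Then $0\le d^*r<dr+1/L<1/K$. Since $d^*r$ has a denominator smaller than $K$, we conclude that $d^*r=0$.

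In Case 2, we restart in the subspace $H$ defined by all the equations found so far. If $H=\{0\}$, then $d^*=0$. Otherwise, Gaussian elimination writes the points of $H$ as $d=Zu$, where $u$ is the subvector of free coordinates. By Cramer's rule, the entries of $Z$ are smaller than $K$ in absolute value.

We search for the subvector $u^*$ of $d^*$, answering a query $u$ with $gZ$, where $g$ is the answer at $d=Zu$. We have $\|gZ\|_\infty\le L$ and $gZ(u-u^*)=g(d-d^*)$, so Property 2 and the two cases apply again. Each new equation lowers the dimension of $H$, because $dr<0$ at a point $d\in H$. At most $n$ searches are therefore needed, and we have proved the following extension.

**Theorem 3.** *Assume the modified regularity condition. Suppose that, for every rational $d$, a polynomial algorithm returns either an optimal solution of $\mathbf P(d)$ in $\operatorname{conv}(X)$ or a ray $r\in R$ with $dr<0$. Then the conclusion of Theorem 2 holds, with $O(n^7\varphi)$ forward problems.*
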